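# The Price of Fractional Pareto-Optimality in Allocations of Indivisible Goods

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much welfare is lost when an allocation of indivisible goods to agents with additive valuations must be fractionally Pareto-optimal (fPO). It is known that some fPO allocation is envy-free up to one good (EF1) and has Nash welfare within a factor $e^{1/e}\approx1.445$ of the maximum. We show that this loss is forced by fPO alone: with $n$ agents, the worst-case loss of the best fPO allocation is exactly $\max_{1\le k\le n}(n/k)^{k/n}$.

Our main result is that the loss is hard to avoid even where it is unnecessary. Assuming the Unique Games Conjecture (UGC), it is NP-hard to distinguish instances in which some EF1+fPO allocation has nearly maximum Nash welfare from instances in which every fPO allocation loses nearly $e^{1/e}$. This holds even when each agent has three distinct, polynomially bounded values. Under the UGC, the approximation threshold of Nash welfare over fPO allocations is therefore exactly $e^{1/e}$, although a better factor is known without the fPO requirement.

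Finally, we consider the $q$-mean of the utilities. The worst-case loss is $1$ for $q\ge1$, $\Theta((\log n)^{1/q})$ for fixed $q\in(0,1)$, and unbounded for $q<0$.

## 1 Introduction

Fair division, whose mathematical study goes back to Steinhaus [18], asks for allocations that treat agents evenly and waste nothing. For indivisible goods, the usual fairness requirement is *envy-freeness up to one good* (EF1), and the usual efficiency requirement is *Pareto-optimality* (PO). Under additive valuations, maximizing the *Nash welfare*, the geometric mean of the utilities, delivers both [4].

A stronger efficiency requirement is *fractional* Pareto-optimality (fPO), which also rules out improvements that split goods. Barman, Krishnamurthy, and Vaish [2] proved that EF1+fPO allocations exist. Garg and Murhekar [11] studied their computation and gave a practical reason to prefer them: the participants can verify fPO in polynomial time, whereas verifying PO is coNP-complete [6]. They paid particular attention to *$k$-ary* instances, in which each agent has at most $k$ distinct values.

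An allocation of maximum Nash welfare is PO, but it need not be fPO. Replacing PO by fPO therefore has a cost. The market outcomes used to construct EF1+fPO allocations lose a factor of at most $e^{1/e}$ in Nash welfare [2, 14]. These outcomes are special, however, and other fPO allocations may be better. This raises two questions. *How much welfare does fPO itself cost? And when it costs little, can we find a good fPO allocation?*

We call the worst-case ratio between the optimal welfare and the best welfare of an fPO allocation the *price of fPO*. We first show that for Nash welfare and $n$ agents it equals
$$\rho_n=\max_{k\in\{1,\dots,n\}}(n/k)^{k/n}.$$
This is $\sqrt2$ for two agents and tends to $e^{1/e}$. The lower bound uses three positive values, and the price is the same if EF1 is also required.

We next prove our main result. Assuming the Unique Games Conjecture (UGC) [12], it is NP-hard to tell whether fPO costs almost nothing on a given instance or almost the worst-case factor $e^{1/e}$. In the first case the good allocation is also EF1, so the hardness applies both to the best fPO allocation and to the best EF1+fPO allocation. Our instances are 3-ary with polynomially bounded values, so pseudo-polynomial time does not help. Known rounding techniques produce an fPO allocation within a factor $e^{1/e}$ in polynomial time, which makes the hardness for fPO tight.

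We also determine the price of fPO for the $q$-means of the utilities, which include utilitarian welfare ($q=1$) and Nash welfare ($q=0$). Among all $q<1$, Nash welfare is the only one whose price is bounded by a constant. Table 1 collects the results.

| Objective | Price of fPO | Approximating the best fPO allocation |
|---|---|---|
| $q\ge1$ | $1$ (Section 6) | not studied here |
| $0<q<1$ | $\Theta((\log n)^{1/q})$ (Theorem 5) | no constant factor (Theorem 5) |
| Nash welfare | $\rho_n$ (Theorem 1) | threshold $e^{1/e}$, under the UGC (Theorems 3, 4) |
| $-\infty<q<0$ | $\infty$ for $n=2$ (Theorem 6) | no constant factor, under the UGC (Theorem 6) |

*Table 1: Results for additive valuations and fixed $q$. The last column assumes $\mathsf P\ne\mathsf{NP}$ and rational $q$.*

### 1.1 Related Work

**EF1+fPO for goods.** Barman et al. [2] introduced price envy-freeness up to one good and showed that it yields the factor $e^{1/e}$. Garg and Murhekar [11] proposed a version of their algorithm that works with the exact values. Mahara [14] identified a gap in its run-time analysis and gave an algorithm that is polynomial for fixed $n$. Shah [16] reports a recent strongly polynomial algorithm for EF1+fPO, cited there as [DIM+26]. We use only the existence statement of [14].

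**Approximating Nash welfare.** Cole and Gkatzelis [5] obtained the first constant factor by rounding a spending-restricted market equilibrium. The factor $e^{1/e}$ of [2] stood until Viswanathan [20] improved it by a positive constant. By Theorem 1, no algorithm with such a guarantee can always return an fPO allocation. For the unconstrained problem, the best hardness factors we know of are $\sqrt{8/7}\approx1.069$ [10] and, under the UGC, about $1.076$ [21]. We know of no earlier tight bound for optimizing Nash welfare over fPO allocations.

**Welfare loss.** The price of fairness [3] measures the welfare lost to a fairness constraint, and we apply the same idea to an efficiency constraint. Mixing large and small goods is the standard source of the constant $e^{1/e}$ in examples [2, 5]. With identical valuations, though, every allocation is fPO, so such examples do not bound our price. For two agents, our example has the shape of one by Freeman et al. [9], which separates fPO from equitability up to any good.

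**Other results.** We reduce from Svensson's gap version of directed feedback vertex set [19]. The reduction encodes an ordering in the weights that certify fPO. Shah [16] likewise encodes a circuit in such weights, in a different construction, to prove that EF1+fPO is PPAD-hard for chores.

## 2 Preliminaries

We write $[t]=\{1,\dots,t\}$.

**Problem setting.** An instance has agents $N=[n]$, goods $M=[m]$, and rational values $v_{ij}\ge0$, with $v_i(J)=\sum_{j\in J}v_{ij}$. Agent $i$ *wants* good $j$ if $v_{ij}>0$. We assume that every good is wanted by someone. The instance is *$k$-ary* if each agent has at most $k$ distinct values, counting zero.

**Allocation.** An allocation $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$ is a partition of $M$. A fractional allocation may split goods, and utilities extend linearly.

**Fairness.** An allocation is EF1 if, whenever $v_i(\mathbf x_i)<v_i(\mathbf x_h)$, some $j\in\mathbf x_h$ satisfies $v_i(\mathbf x_i)\ge v_i(\mathbf x_h\setminus\{j\})$.

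**Welfare.** The Nash welfare is $\mathsf{NW}(\mathbf x)=(\prod_i v_i(\mathbf x_i))^{1/n}$, and $\mathsf{OPT}$ is its maximum over all allocations. For $q\neq0$, the $q$-mean welfare is $\mathsf W_q(\mathbf x)=(\frac1n\sum_i v_i(\mathbf x_i)^q)^{1/q}$. It is taken to be zero if $q<0$ and some utility is zero.

The *price of fPO* is the supremum of the optimal welfare divided by the best welfare of an fPO allocation. The supremum is over $n$-agent instances with positive optimum, and both allocations are integral.

**Pareto-optimality.** An allocation is fPO if no fractional allocation gives every agent at least as much utility and some agent more. Given weights $w_i>0$, we call $w_iv_{ij}$ the *bid* of agent $i$ for good $j$. The weights *support* $\mathbf x$ if every good is owned by a highest bidder. The following lemma is standard.

**Lemma 1.** *An allocation is fPO if and only if some positive weights support it.*

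*Proof.* The weights $w$ support $\mathbf x$ exactly when $\mathbf x$ maximizes $\sum_i w_iv_i(\mathbf y_i)$ over fractional allocations $\mathbf y$. Such an allocation is fPO. Conversely, an fPO allocation $\mathbf x$ maximizes $\sum_i v_i(\mathbf y_i)$ subject to $v_i(\mathbf y_i)\ge v_i(\mathbf x_i)$ for all $i$. Take $w_i$ to be one plus the optimal dual multiplier of the $i$-th constraint. ∎

In particular, if $i$ owns $j$ and $h$ owns $j'$ in an fPO allocation, then
$$v_{ij}\,v_{hj'}\ge v_{ij'}\,v_{hj}.\tag{1}$$

**Fisher markets.** Suppose $\mathsf{OPT}>0$, and let $\mathbf p$ be a vector of positive prices. Good $j$ has *maximum bang-per-buck* (MBB) for agent $i$ if it maximizes $v_{ij}/p_j$. Scaling an agent's values affects neither EF1, nor fPO, nor ratios of Nash welfare. So once prices are given, we scale the values so that
$$v_{ij}\le p_j,\quad\text{with equality exactly when $j$ is MBB for $i$.}\tag{2}$$
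An allocation is *on MBB* if agents own only MBB goods, and it is then fPO by Lemma 1. It is *pEF1* if, for every agent $i$ and nonempty bundle $\mathbf x_h$, some $j\in\mathbf x_h$ satisfies $\mathbf p(\mathbf x_i)\ge\mathbf p(\mathbf x_h\setminus\{j\})$. By (2), a pEF1 allocation on MBB is EF1.

**Lemma 2** (Mahara [14]). *If $\mathsf{OPT}>0$, that is, if the agents can be matched to distinct goods they want, then there are positive prices and an allocation that is on MBB and pEF1.*

**Example 1.** The fPO allocation of highest Nash welfare need not be EF1. Consider the following values.

| | $g_1$ | $g_2$ | $g_3$ | $g_4$ | $g_5$ |
|---|---|---|---|---|---|
| agent 1 | 3 | 100 | 2 | 2 | 2 |
| agent 2 | 0 | 40 | 1 | 1 | 1 |
| agent 3 | 0 | 0 | 1 | 1 | 1 |

If agent 1 owns $g_2$, the product of the utilities is at most $206$. If agent 2 owns $g_2$ in an fPO allocation, then (1) prevents agent 1 from owning any of $g_3,g_4,g_5$. The best fPO allocation is thus $(\{g_1\},\{g_2\},\{g_3,g_4,g_5\})$, with product $360$ and weights $(1,3,3)$. Agent 1 envies agent 3 even after one good is removed. Optimizing over fPO allocations and over EF1+fPO allocations are therefore different problems.

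## 3 The price of fPO for Nash welfare

We first refine the bound $e^{1/e}$ of [2] to one that is exact for every $n$.

**Lemma 3.** *Suppose $\mathsf{OPT}>0$. If $\mathbf x$ is on MBB and pEF1, then $\mathsf{NW}(\mathbf x)\ge\mathsf{OPT}/\rho_n$.*

*Proof.* No bundle is empty. Otherwise pEF1 would limit every bundle to one good, giving $m<n$. Scale the prices so that $\min_i\mathbf p(\mathbf x_i)=1$, and assume (2). Write $\mathbf p(\mathbf x_i)=1+\delta_i$. By pEF1, the most expensive good $g_i\in\mathbf x_i$ has price at least $\delta_i$.

Let $\mathbf y$ be any allocation. Put $T_h=\{i:g_i\in\mathbf y_h\}$ and $z_h=\mathbf p(\mathbf y_h)-\sum_{i\in T_h}\delta_i$. Then $z_h\ge0$, $\sum_hz_h=n$, and
$$\prod_h v_h(\mathbf y_h)\le\prod_h\Big(z_h+\sum_{i\in T_h}\delta_i\Big).$$
Expand the right side. The sets $T_h$ are disjoint, so each monomial $\prod_{i\in J}\delta_i$ appears at most once. Its coefficient is a product of $k=n-|J|$ of the numbers $z_h$. This is $1$ if $k=0$, and at most $(n/k)^k$ otherwise, by the AM–GM inequality. Hence
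$$\prod_h v_h(\mathbf y_h)\le\rho_n^n\sum_{J\subseteq N}\prod_{i\in J}\delta_i=\rho_n^n\prod_i(1+\delta_i)=\rho_n^n\prod_iv_i(\mathbf x_i).\qquad∎$$

For the lower bound, we force every owner of a large good to keep small goods that are of little use to her.

**Lemma 4.** *Let $1\le k<n$ and $\varepsilon>0$. There is an $n$-agent instance with three distinct values, all positive, in which every fPO allocation $\mathbf x$ satisfies $\mathsf{OPT}\ge((n/k)^{k/n}-\varepsilon)\,\mathsf{NW}(\mathbf x)$.*

*Proof.* There are $n-k$ large goods, each worth $H$ to everyone. Each agent also has $k$ personal goods, each worth $K+1$ to her and $K$ to the others. Give the large goods to distinct agents, and give $n$ personal goods to each of the other $k$ agents. This shows that $\mathsf{OPT}^n\ge H^{n-k}(nK)^k$.

In an fPO allocation, an owner of a large good has maximum weight. She is therefore the unique highest bidder for her own personal goods. If the large goods have distinct owners, the other $k$ agents share at most $k^2$ personal goods. The product of the utilities is then at most
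$$\big(H+nk(K+1)\big)^{n-k}\big(k(K+1)\big)^k.$$
If the owners are not distinct, the product is $O(H^{n-k-1})$ for fixed $n$ and $K$. Let $H\to\infty$ and then $K\to\infty$. ∎

Lemmas 2, 3, and 4 give:

**Theorem 1.** *For Nash welfare and $n$ agents, the price of fPO is exactly $\rho_n$. It remains $\rho_n$ if EF1 is also required, and if only positive 3-ary instances are considered.*

The function $-z\ln z$ has maximum $1/e$, attained at $z=1/e$. Thus $\rho_n\le e^{1/e}$ and $\rho_n\to e^{1/e}$.

**Remark 1.** The loss persists under approximate efficiency. Suppose an owner need only bid $1/\gamma$ times the highest bid, where $\gamma\ge1$. Replace $K+1$ by $\lfloor\gamma^2K\rfloor+1$ in Lemma 4. Owners of large goods must still keep their personal goods, and the loss tends to at least $(n/(\gamma^2k))^{k/n}$. For $k/n\to1/(e\gamma^2)$, this approaches $e^{1/(e\gamma^2)}$.

## 4 Hardness of finding better fPO allocations

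We now prove the main result. Call a set of vertices of a digraph *acyclic* if it induces no directed cycle.

**Theorem 2** (Svensson [19, Theorem 1.1]). *Assume the UGC, and fix an integer $d\ge4$. Given a digraph with $\nu$ vertices, it is NP-hard to distinguish between:*

- *(Yes) some acyclic set has at least $(1-1/d)\nu$ vertices;*
- *(No) every acyclic set has at most $\nu/d$ vertices.*

We may assume that the digraph has no loops. To see this, apply the theorem with $2d$, answer No if more than $\nu/(2d)$ vertices have loops, and otherwise delete those vertices.

The reduction replaces each vertex by a group of agents. A group has enough large goods for about a $1-1/e$ fraction of its members, and the highest bid for these goods is its *level*. The remaining members depend on a pile of small goods. Members of the out-neighboring groups also want this pile, and their interest is spread evenly over each of those groups.

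A group whose level is well above those of its out-neighbors keeps its whole pile. If some out-neighbor has at least the same level, about a $1-1/e$ fraction of the pile goes to agents who already own large goods. Levels can decrease along all arcs only within an acyclic set.

**Construction.** Let $G$ be a loopless digraph on $[\nu]$. Define
$$a=\lceil d/e\rceil,\qquad \mu=\frac da,\qquad\theta=\frac a{d+1},$$
$$Q=ad\nu^2,\qquad S=\nu Q+1,\qquad T=dS,\qquad D=S+T.$$
Note that $1<\mu\le e$, and that $\theta\ln\mu\to1/e$ as $d\to\infty$.

The agents are the triples $(u,c,r)\in[\nu]\times[D]\times[d]$, so $n=\nu Dd$. Agent $(u,c,r)$ belongs to *group* $u$. She is a *collector* if $c>S$ and $r\le a$. Each group has $aT$ collectors, and their total number is $Y=\nu aT=\theta n$.

There are three kinds of goods. All values not listed are zero.

1. *Large goods.* Each group $u$ has $dD-aT$ large goods, one per non-collector. Agent $(u,c,r)$ values each of them at $H+c$, where $H$ is set below.
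2. *Private goods.* Each agent has $Q/d$ goods worth $1$ to her.
3. *Shared goods.* There is a good $g(u,s,t,r)$ for every $(u,s,t,r)\in[\nu]\times[Q]\times[T]\times[d]$. It is worth $1$ to:
   - its *collector* $(u,\,S+t,\,r')$, where $r'\in[a]$ and $r'\equiv s\pmod a$;
   - its *guard* $(u',\,t+u's,\,r)$ in group $u'$, for every arc $(u,u')$.

Each collector is the collector of exactly $dQ/a=\mu Q$ goods. A shared good is wanted by at most one agent in each group. Private and shared goods are called *small*, and their number is $m_0=nQ/d+\mu QY$. Finally, set
$$H=m_0(27\nu)^{d+1},\qquad B=H^{1-\theta}Q^{\theta}.$$
Since $m_0\ge\max(D,QT)$, we have
$$H>QT,\qquad H\ge d(D+m_0),\qquad \ln(H/Q)\ge(d+1)\big(1+\ln(9\nu)\big).\tag{3}$$

Agent $(u,c,r)$ has only the values $0$, $1$, and $H+c$. For fixed $d$, the size of the instance and all its values are polynomial in $\nu$.

We measure Nash welfare against the baseline $B$. It suffices to bound allocations in which all utilities are positive and every good is owned by an agent who wants it. Call these *proper*. An agent is *rich* if she owns a large good, and *poor* otherwise. Every group has at least $aT$ poor agents.

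**Lemma 5.** *Let $\mathbf x$ be proper, let $P$ be its set of poor agents, and let $X=|P|-Y\ge0$. Then*
$$n\ln\frac{\mathsf{NW}(\mathbf x)}B\le\frac nd+\sum_{i\in P}\ln\frac{v_i(\mathbf x_i)}Q-X\Big(\ln\frac HQ-1\Big).$$

*Proof.* By (3), an agent with $h\ge1$ large goods has utility at most $h(H+D)+m_0\le hH(1+1/d)$. The logarithm of this is at most $\ln H+(h-1)+1/d$.

The $n-Y-X$ rich agents own $n-Y$ large goods, so their terms $h-1$ sum to $X$. Their log-utilities thus sum to at most $(n-Y-X)\ln H+X+n/d$. Add the log-utilities of the $Y+X$ poor agents, and subtract $n\ln B=(n-Y)\ln H+Y\ln Q$. ∎

The unconstrained optimum hardly depends on the arcs of $G$.

**Lemma 6.** $\theta\ln\mu\le\ln(\mathsf{OPT}/B)\le\theta\ln\mu+2/d$.

*Proof.* For the lower bound, give one large good to each non-collector, and each shared good to its collector.

For the upper bound, let $\mathbf x$ be optimal, and hence proper. The utilities of the poor agents sum to at most $m_0$. Using $\ln z\le\ln\mu-1+z/\mu$ and $1<\mu\le e$, we get
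$$\sum_{i\in P}\ln\frac{v_i(\mathbf x_i)}Q\le(Y+X)(\ln\mu-1)+\frac{m_0}{\mu Q}\le Y\ln\mu+\frac nd.$$
Now apply Lemma 5. ∎

**Lemma 7.** *In the Yes case, some EF1+fPO allocation $\mathbf x$ satisfies*
$$\ln(\mathsf{NW}(\mathbf x)/B)\ge\theta\ln\mu-(1+\ln d)/d.$$

*Proof.* Let $A$ be acyclic with $|A|\ge(1-1/d)\nu$. Choose a permutation $\pi$ of $[\nu]$ with $\pi(u)>\pi(u')$ for every arc $(u,u')$ with $u\in A$. To obtain one, put the vertices outside $A$ lowest and sort $A$ topologically.

Give agent $(u,c,r)$ the weight $2^{\pi(u)}/(H+c)$. All members of a group bid equally for its large goods, so we can give one to each non-collector. Give every small good to a highest bidder. The allocation is fPO by Lemma 1.

Since $D<H$, every agent in a group of higher rank has greater weight than every agent in a group of lower rank. So if $u\in A$, each good $g(u,s,t,r)$ goes to its collector, and the collectors of group $u$ have utility at least $\mu Q$. There are at most $Y/d$ other collectors, and each has utility at least $Q/d$. Non-collectors have utility at least $H$. Therefore
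$$\ln(\mathsf{NW}(\mathbf x)/B)\ge\theta\ln\mu-(\theta/d)\ln(\mu d),$$
which implies the stated bound.

It remains to check EF1. Two agents in the same group want no common small good, and each owns at most one large good. So EF1 holds between them.

Two agents in different groups want no common large or private good. For each $u$, they want at most one common good $g(u,s,t,r)$. Indeed, at least one of them is a guard of this good, which determines $r$. Their second coordinates then give two independent linear equations in $s$ and $t$. Each agent thus values the other's bundle at no more than $\nu\le Q/d$, and her own private goods are worth $Q/d$. ∎

In the No case, ties are a difficulty. If many guards made equal bids for a good, an fPO allocation could give it to whichever of them is poor. The offsets $t+u's$ make such ties rare, whatever the levels are.

**Lemma 8.** *Let $\lambda_1,\dots,\lambda_\nu>0$, and let $\Gamma\subseteq[\nu]$ be nonempty. For all but at most $Q/d$ values $s\in[Q]$, there is a vertex $u^*\in\Gamma$, depending on $s$, such that*
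$$\frac{\lambda_{u^*}}{H+t+u^*s}>\frac{\lambda_{u'}}{H+t+u's}\qquad\text{for all }t\in[T]\text{ and }u'\in\Gamma\setminus\{u^*\}.$$

*Proof.* Fix $u'>u''$ in $\Gamma$. The difference $\frac{\lambda_{u'}}{H+t+u's}-\frac{\lambda_{u''}}{H+t+u''s}$ has the sign of
$$\frac{\lambda_{u'}}{\lambda_{u''}}-\varphi\Big(\frac s{H+t}\Big),\qquad\text{where }\varphi(z)=\frac{1+u'z}{1+u''z}.$$
The function $\varphi$ is continuous and strictly increasing for $z\ge0$. The number $s/(H+t)$ lies in $I_s=[s/(H+T),\,s/H]$. The intervals $I_1,\dots,I_Q$ are pairwise disjoint, because $QT<H$.

Hence $\lambda_{u'}/\lambda_{u''}\in\varphi(I_s)$ for at most one $s$. For every other $s$, the sign is nonzero and independent of $t$. We exclude at most one $s$ per pair, and so at most $\nu^2\le Q/d$ in total. For each remaining $s$, the fractions are in the same strict order for all $t$. ∎

The next lemma is the core of the reduction.

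**Lemma 9.** *In the No case, every fPO allocation $\mathbf x$ satisfies $\mathsf{NW}(\mathbf x)\le e^{5/d}B$.*

*Proof.* Let $w$ support $\mathbf x$. Every good is owned by an agent who wants it. In particular, agents own their private goods, so $\mathbf x$ is proper. Define $P$ and $X$ as in Lemma 5. Let the level $\lambda_u$ be the highest bid for the large goods of group $u$. Then
$$w_{(u,c,r)}\le\frac{\lambda_u}{H+c},\quad\text{with equality if $(u,c,r)$ is rich.}\tag{4}$$

Call a group, and its vertex, *crowded* if it has more than $(a+1)T$ poor agents. Every group has at least $aT$ poor agents, so at most $X/T$ groups are crowded. Let $P_1$ and $P_2$ be the sets of poor agents in uncrowded and crowded groups, respectively. Then
$$|P_2|\le dD\cdot X/T=(d+1)X.$$

Let $\Gamma(u)$ be the set of uncrowded out-neighbors of $u$. Let $A$ consist of the uncrowded vertices $u$ with $\lambda_u>\lambda_{u'}$ for all $u'\in\Gamma(u)$. Levels strictly decrease along arcs inside $A$. Thus $A$ is acyclic, and $|A|\le\nu/d$.

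*Counting the goods of $P_1$.* The *block* $(u,s)$ consists of the $dT$ goods $g(u,s,\cdot,\cdot)$. If $u$ is uncrowded and not in $A$, then $\Gamma(u)$ is nonempty. Call the block *regular* if $u$ is such a vertex and the conclusion of Lemma 8 holds for $s$ and $\Gamma(u)$.

We claim that $P_1$ owns at most $(a+1)T$ goods of a regular block. Let $u^*$ be given by Lemma 8, and consider a good $g(u,s,t,r)$ whose guard in group $u^*$ is rich. By (4), this guard bids exactly $\lambda_{u^*}/(H+t+u^*s)$. She therefore strictly outbids the guards in all other uncrowded groups.

She also strictly outbids the collector. Since $u\notin A$, some $u'\in\Gamma(u)$ has $\lambda_{u'}\ge\lambda_u$. As $u's<S$, the collector bids at most
$$\frac{\lambda_u}{H+t+S}<\frac{\lambda_{u'}}{H+t+u's}\le\frac{\lambda_{u^*}}{H+t+u^*s}.$$
So no agent of $P_1$ owns this good. Distinct goods of the block have distinct guards in group $u^*$, and that group has at most $(a+1)T$ poor agents. This proves the claim.

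The regular blocks thus give $P_1$ at most $\nu Q(a+1)T=QY+\nu QT$ goods. The number of other blocks is at most $QX/T+\nu Q/d+\nu Q/d$, so they contain at most $dQX+2\nu QT$ goods. There are $nQ/d$ private goods. Since $\nu T\le n/d$,
$$\sum_{i\in P_1}\frac{v_i(\mathbf x_i)}Q\le Y+\frac{4n}d+dX.\tag{5}$$

*Bounding the welfare.* An agent guards at most one good in each block of another group. So she wants at most $Q/d+\mu Q+(\nu-1)Q\le3\nu Q$ small goods. For $i\in P_2$, this gives $\ln(v_i(\mathbf x_i)/Q)\le\ln(9\nu)-1$. For $i\in P_1$, we use $\ln z\le z-1$. Together with (5),
$$\sum_{i\in P}\ln\frac{v_i(\mathbf x_i)}Q\le Y+\frac{4n}d+dX+(d+1)X\ln(9\nu)-(Y+X).$$
Lemma 5 and (3) now give
$$n\ln\frac{\mathsf{NW}(\mathbf x)}B\le\frac{5n}d+X\Big(d+(d+1)\ln(9\nu)-\ln\frac HQ\Big)\le\frac{5n}d.\qquad∎$$

Combining the lemmas, we obtain:

**Theorem 3.** *Assume the UGC, and fix $\varepsilon\in(0,1/5)$. For 3-ary instances with integer values bounded by a polynomial in $n$, whose degree depends on $\varepsilon$, it is NP-hard to distinguish between:*

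1. *some EF1+fPO allocation has Nash welfare at least $\mathsf{OPT}/(1+\varepsilon)$;*
2. *every fPO allocation has Nash welfare at most $\mathsf{OPT}/(e^{1/e}-\varepsilon)$.*

*On such instances it is also NP-hard to approximate, within a factor $e^{1/e}-\varepsilon$, the maximum Nash welfare over fPO allocations or over EF1+fPO allocations.*

*Proof.* In the Yes case, Lemmas 6 and 7 give an EF1+fPO allocation with $\ln(\mathsf{OPT}/\mathsf{NW})\le(3+\ln d)/d$. In the No case, Lemmas 6 and 9 show that every fPO allocation has $\ln(\mathsf{OPT}/\mathsf{NW})\ge\theta\ln\mu-5/d$. These bounds tend to $0$ and $1/e$. The first statement follows from Theorem 2 with a sufficiently large constant $d$.

The welfare bounds in Lemmas 7 and 9 are explicit functions of $d$ and $\nu$, and they apply to both optimization problems. Their ratio is $\exp(\theta\ln\mu-(6+\ln d)/d)$, which tends to $e^{1/e}$. This proves the second statement. ∎

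## 5 Finding an fPO allocation within a factor $e^{1/e}$

We now match Theorem 3 for fPO allocations. The algorithm is not new in substance. It applies Shmoys–Tardos rounding [17], as used for Nash welfare by Feng and Li [8], to a spending-restricted equilibrium; see also [7]. We include a short analysis because we need the output to be exactly fPO.

A *spending-restricted equilibrium* consists of positive prices $\mathbf p$ and amounts $b_{ij}\ge0$ with $\sum_jb_{ij}=1$ for all $i$ and $\sum_ib_{ij}=\min(1,p_j)$ for all $j$. The amount $b_{ij}$ may be positive only if $j$ is MBB for $i$. Cole and Gkatzelis [5] showed that such an equilibrium can be computed in polynomial time when $\mathsf{OPT}>0$.

> **Algorithm 1:** Computing an fPO allocation with high Nash welfare
>
> **Input:** An instance with $\mathsf{OPT}>0$. **Output:** An fPO allocation.
>
> 1. Compute a spending-restricted equilibrium, and put $z_{ij}=b_{ij}/\min(1,p_j)$.
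> 2. For each agent $i$, list the fractions $z_{ij}$ by nonincreasing price. Cut the list into slots of mass one, splitting fractions as needed. Only the last slot may be partial.
> 3. Write the resulting fractional matching of slots to goods as a convex combination of polynomially many matchings. Each covers all goods and all full slots, and so defines an allocation.
> 4. Return the allocation of highest Nash welfare among these.

**Lemma 10.** *Algorithm 1 runs in polynomial time and returns an fPO allocation with Nash welfare at least $\mathsf{OPT}/e^{1/e}$.*

*Proof.* Step 3 is the standard decomposition of a point in the bipartite matching polytope. All resulting allocations are on MBB, and hence fPO. Assume (2), and write $\ln^+z=\ln\max(1,z)$.

Every bundle $J$ satisfies $\mathbf p(J)\le\prod_{j\in J}\max(1,p_j)\cdot\sum_{j\in J}\min(1,p_j)$. Since $\sum_j\min(1,p_j)=n$, the AM–GM inequality gives
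$$n\ln\mathsf{OPT}\le\sum_j\ln^+p_j.\tag{6}$$

Draw a matching from the convex combination, and fix an agent $i$. Her first slot is full. It contains all her fractions of goods priced above $1$, since these have total mass at most $1$. Let $F$ be the price of the good she receives in this slot, and $R$ the total price of her other goods. Then $Z=\min(1,F)+R$ has expectation $\sum_jb_{ij}=1$.

Let $\tau>0$ be the least value of $F+R$ over the matchings. Every good in a slot costs at least as much as every good in the next slot. Hence $R\le\tau$ in every matching.

If $\tau\ge1$, then $\ln(F+R)\ge\ln^+F$. If $\tau<1$, we claim that
$$\ln(F+R)-\ln^+F\ge(1+\tau-Z)\ln\tau.$$
When $F>1$, the left side is nonnegative and the right side is nonpositive. When $F\le1$, we have $F+R=Z\in[\tau,1+\tau]$, and the claim follows from the concavity of the logarithm on this interval. The right side has expectation $\tau\ln\tau\ge-1/e$.

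In both cases, the expected log-utility of $i$ is at least $\sum_jz_{ij}\ln^+p_j-1/e$. Sum over the agents, use $\sum_iz_{ij}=1$, and apply (6). ∎

**Theorem 4.** *The maximum Nash welfare over fPO allocations can be approximated within $e^{1/e}$ in polynomial time. Assuming the UGC, approximating it within any smaller constant is NP-hard.*

For EF1+fPO allocations, Lemma 3 shows that any algorithm returning a pEF1 allocation on MBB attains the factor $e^{1/e}$.

## 6 The price of fPO for $q$-mean welfare

For $q\ge1$, the price is $1$. The convex function $\sum_iv_i(\mathbf x_i)^q$ attains its maximum over fractional allocations at an integral allocation. That allocation is fPO, because the function is strictly increasing in each utility.

Now fix $q\in(0,1)$, and write $\Phi(\mathbf x)=\sum_iv_i(\mathbf x_i)^q$. The upper bound follows from the one for Nash welfare.

**Lemma 11.** *Given an allocation $\mathbf y$, one can find in polynomial time an fPO allocation $\mathbf x$ with $\mathsf W_q(\mathbf y)\le e^{1/e}(1+\ln n)^{1/q}\,\mathsf W_q(\mathbf x)$. The run-time claim assumes that $q$ is rational.*

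*Proof.* Order the agents so that their utilities in $\mathbf y$ are $y_1\ge\dots\ge y_n$. We may assume $y_1>0$. Choose $k$ to maximize $ky_k^q$. Then $\Phi(\mathbf y)\le(1+\ln n)\,ky_k^q$.

Apply Lemma 10 to the agents in $[k]$ and the goods that some of them want. The geometric mean of their resulting utilities is at least $e^{-1/e}y_k$. By the AM–GM inequality, they contribute at least $k(e^{-1/e}y_k)^q$ to $\Phi$. Give all other agents a sufficiently small common weight, and give the remaining goods to highest bidders. The resulting allocation is fPO. ∎

The functions $J\mapsto v_i(J)^q$ are monotone and submodular. So the greedy algorithm [13] supplies an allocation $\mathbf y$ within a constant factor of the optimum.

One construction yields both the lower bound and hardness. Let $G$ be an undirected graph on $\nu$ vertices, properly colored with colors in $[L]$. Let $\beta\ge2$ be an integer, and put
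$$\sigma=\Big\lceil\frac{1+q}{1-q}\Big\rceil,\qquad\kappa=q(\sigma+1),\qquad f(\ell,\ell')=\beta^{-\ell-\sigma\ell'}\Big(1+\frac1{2L^2}\Big)^{(\ell-\ell')^2}.$$
Note that $\sigma-\kappa\ge1$, and that the last factor of $f$ lies in $[1,2]$.

A vertex of color $\ell$ has $n_\ell=\lceil\beta^{\kappa\ell}\rceil$ agents and $n_\ell$ goods. Suppose that $u$ and $u'$ are equal or adjacent, with colors $\ell$ and $\ell'$. Then every agent of $u$ values every good of $u'$ at $f(\ell,\ell')$. All other values are zero.

Matching the agents of a vertex to its own goods contributes $n_\ell f(\ell,\ell)^q\ge1$ to $\Phi$. On the other hand, expanding the squares in $f$ gives
$$f(\ell_1,\ell_1')f(\ell_2,\ell_2')<f(\ell_1,\ell_2')f(\ell_2,\ell_1')\quad\text{if }\ell_1<\ell_2\text{ and }\ell_1'<\ell_2'.\tag{7}$$

Let $M_{u'}$ be the set of goods of $u'$. For an allocation $\mathbf x$, let $C(u,u')$ be the sum of $v_i(\mathbf x_i\cap M_{u'})^q$ over the agents $i$ of $u$. Since $z^q$ is subadditive, $\Phi(\mathbf x)\le\sum_{u,u'}C(u,u')$.

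**Lemma 12.** *If $u$ and $u'$ have colors $\ell$ and $\ell'$, then $C(u,u')\le4\beta^{-q|\ell-\ell'|}$.*

*Proof.* We use $n_\ell\le2\beta^{\kappa\ell}$. If $\ell'\le\ell$, subadditivity gives
$$C(u,u')\le n_{\ell'}f(\ell,\ell')^q\le4\beta^{-q(\ell-\ell')}.$$
If $\ell'>\ell$, concavity gives
$$C(u,u')\le n_\ell^{1-q}\big(n_{\ell'}f(\ell,\ell')\big)^q\le4\beta^{-q(\sigma-\kappa)(\ell'-\ell)}\le4\beta^{-q(\ell'-\ell)}.\qquad∎$$

**Theorem 5.** *For fixed $q\in(0,1)$, the price of fPO for $\mathsf W_q$ is $\Theta((\log n)^{1/q})$. If $q$ is rational, the maximum of $\mathsf W_q$ over fPO allocations can be approximated within $O((\log n)^{1/q})$ in polynomial time, and is NP-hard to approximate within any constant.*

*Proof.* Both upper bounds follow from Lemma 11 and the observation after it.

For the lower bound, let $G$ be the complete graph on $[L]$, with each vertex colored by its index, and let $\beta=2$. Some allocation has $\Phi\ge L$. In an fPO allocation, (1) and (7) show that each difference $\ell'-\ell$ occurs for at most one pair with $C(\ell,\ell')>0$. By Lemma 12,
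$$\Phi\le4\sum_{j\in\mathbb Z}2^{-q|j|}=O(1).$$
There are $2^{O(L)}$ agents, so we may take $L=\Omega(\log n)$. We reach exactly $n$ agents by adding agents who want nothing.

For hardness, we use the following result of [1]. For some $c>0$ and every sufficiently large constant $\Delta$, it is NP-hard to approximate the independence number $\alpha(G)$ within $\Delta^c$ on graphs of maximum degree $\Delta$. Color such a graph greedily with $L=\Delta+1$ colors, and choose a constant $\beta$ with $\beta^q\ge\Delta(\Delta+1)$. The instance has polynomial size.

In an fPO allocation, the vertices with $C(u,u)>0$ form an independent set, again by (1) and (7). Since $\alpha(G)\ge\nu/(\Delta+1)$,
$$\Phi\le4\alpha(G)+4\nu\Delta\beta^{-q}\le8\alpha(G).$$
Conversely, give weight $1$ to the agents of a maximum independent set, and a sufficiently small weight to all others. These weights support an allocation in which each vertex of the set has its goods matched to its own agents. This allocation has $\Phi\ge\alpha(G)$.

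A $\gamma$-approximation for $\mathsf W_q$ thus approximates $\alpha(G)$ within $8\gamma^q$, which is less than $\Delta^c$ for large $\Delta$. ∎

We finally turn to negative exponents.

**Theorem 6.** *For fixed $q<0$, the price of fPO for $\mathsf W_q$ is infinite with two agents. If $q$ is rational and the UGC holds, the maximum of $\mathsf W_q$ over fPO allocations is NP-hard to approximate within any constant when $n$ is part of the input.*

*Proof.* Take two agents and two goods, with $v_1=(K,1)$ and $v_2=(2K^2,K)$. Giving good $i$ to agent $i$ yields welfare $K$, but violates (1). Every other allocation leaves some agent with utility at most $1$, and so has welfare at most $2^{-1/q}$. Let $K\to\infty$.

For hardness, take a digraph from Theorem 2, and let $K=\nu\lceil d^{-1/q}\rceil$. Each vertex $u$ has agents $i_u,h_u$ and goods $g_u,g'_u$. The nonzero values are as follows.

- Agent $i_u$ values $g_u$ at $K$ and $g'_u$ at $2K^2$.
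- Agent $h_u$ values $g'_u$ at $K$, and values $g_{u'}$ at $1$ for every arc $(u,u')$.
- Every agent also has one private good worth $\nu$.

Call $u$ *served* if $i_u$ owns $g_u$ and $h_u$ owns $g'_u$. Suppose $w$ supports the allocation, and $(u,u')$ is an arc between served vertices. Then
$$Kw_{i_{u'}}\ge w_{h_u}\ge2Kw_{i_u}.$$
The served vertices therefore form an acyclic set. If $u$ is not served, then either $h_u$ lacks $g'_u$, or $i_u$ lacks both $g_u$ and $g'_u$. In both cases, one of its agents has utility at most $2\nu$. So in the No case, every fPO allocation has
$$\sum_iv_i(\mathbf x_i)^q\ge(1-1/d)\,2^q\,\nu^{1+q}.$$

In the Yes case, let $A$ be the large acyclic set, with integer ranks $\pi$ that increase along its arcs. For $u\in A$, put $w_{i_u}=2^{\pi(u)}$ and $w_{h_u}=2Kw_{i_u}$. Give all other agents sufficiently small weights. These weights support an allocation that serves all of $A$, and for it
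$$\sum_iv_i(\mathbf x_i)^q\le2\nu K^q+(2\nu/d)\,\nu^q\le(4/d)\,\nu^{1+q}.$$
The two bounds on $\mathsf W_q$ differ by the factor $(2^q(d-1)/4)^{1/|q|}$, which grows without bound with $d$. ∎

**Remark 2.** The two-agent instance also shows that the price of fPO is infinite for the minimum utility. The same holds for weighted Nash welfare $v_1(\mathbf x_1)^{1-\omega}v_2(\mathbf x_2)^{\omega}$ with $0<\omega<1/2$. There the optimum is at least $K$, while fPO allocations achieve at most $(2K^2)^\omega=o(K)$. Equal entitlements are thus essential to Theorem 1.

## 7 Discussion

We determined how much welfare is given up by requiring fPO. For Nash welfare, the worst-case loss is $\rho_n$, and pEF1 market outcomes already attain this bound. Under the UGC, it is NP-hard to improve on the factor $e^{1/e}$ with an fPO allocation, even when a nearly optimal EF1+fPO allocation exists. For every other mean with $q<1$, no constant bounds the loss.

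The UGC enters only through Theorem 2. A recent preprint [15] shows, without the conjecture, that directed feedback vertex set is NP-hard to approximate within any constant. We need the sharper gap in Theorem 2, and we do not claim that it follows from that preprint. An unconditional proof of this gap would remove the UGC from all our results.

Our lower bounds for Nash welfare use three values per agent, and we leave open both the price and the approximation threshold for 2-ary instances. For $0<q<1$, it also remains open whether the best fPO allocation can be approximated within $o((\log n)^{1/q})$.
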